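\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\vartheta_0}
\newcommand{\VAL}{\mathrm{VAL}}
\newcommand{\EIK}{\mathrm{EIK}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Distance to the Set of Values of Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform distance from a continuous function to the set of values of zero-sum differential games with terminal payoff is studied. The dynamics, the payoffs and the terminal section of the function have at most linear growth. If the state dimension $n$ is at least two, the distance equals half of a quantity determined by two optimal control problems. For $n=1$ this formula fails, and sharp bounds replace it. In every dimension the locally uniform limits of values are exactly the continuous functions obeying a maximum principle. If such a function is Lipschitz, games with speed constant $\Lambda$ approximate it on a cube with error $O(\Lambda^{-1/n})$, and the exponent is sharp.
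\end{abstract}

\section{Introduction}
This paper concerns two-person zero-sum differential games with terminal payoff, in the formalization of N.N.~Krasovskii and A.I.~Subbotin \cite{KS}. Yu.~Averboukh \cite{Av,Av2} found a necessary and sufficient condition for a locally Lipschitz function $\varphi(t,x)$ to be the value of some game on a given time interval and state space. It requires that a Hamiltonian read off from the generalized derivatives of $\varphi$ have a suitable extension. The game is then built by a variant of the construction of L.C.~Evans and P.E.~Souganidis \cite{ES}.

A condition on derivatives cannot be checked for a function known only up to a small uniform error. We therefore ask: how far is a given continuous function from being the value of a game? In dimension at least two we obtain an exact formula, which involves neither derivatives nor an unknown Hamiltonian. It holds for each prescribed bound on the speed. In dimension one the two players obstruct each other, and the distance can be almost twice as large. We also describe the closure of the set of values and the speed needed to approximate its elements. We know of no earlier result on either the distance or the closure.

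Formulas of the type ``the distance is half of the largest defect'' are known in other problems. V.A.~Ubhaya \cite{Ub} proved one for monotone approximation, and U.~Bauer, C.~Lange and M.~Wardetzky \cite{BLW} proved one for the removal of critical points on surfaces. Our correction of a function adapts to controlled motions the carving and filling of terrains discussed in \cite{BLW}. Our games have an eikonal Hamiltonian whose sign decides which player moves; such games are considered in \cite{ES,IS}. A second-order relative of our Lemma~\ref{lm_game}, obtained by penalization, appears in \cite{Je}.

\section{Preliminaries}
Let $D=[t_0,\T]\times\R^n$. Positions are denoted by $z=(t,x)$. A game consists of a system
$$\dot x=f(t,x,u,v),\qquad u\in P,\quad v\in Q,$$
and a payoff $\sigma(x(\T))$, minimized by $u$ and maximized by $v$. The assumptions are those of \cite{Av}. The sets $P$ and $Q$ are finite-dimensional and compact. The function $f$ is continuous and locally Lipschitz in $x$, and
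\begin{equation}\label{speed}
\|f(t,x,u,v)\|\le\Lambda(1+\|x\|)
\end{equation}
for some \emph{speed constant} $\Lambda>0$. The function $\sigma$ is locally Lipschitz and has at most linear growth.

If one player uses feedback strategies and the other uses counter-strategies, the game has a continuous value $V$. It is the minimax, or viscosity, solution of
$$\partial_tV+H(t,x,\nabla V)=0,\qquad V(\T,\cdot)=\sigma .$$
Here $H(t,x,s)$ is $\max_v\min_u\langle s,f\rangle$ or $\min_u\max_v\langle s,f\rangle$, according to which player has the advantage \cite{KS,Su}. Let $\VAL(\Lambda)$ be the set of values, of either kind, of games satisfying (\ref{speed}). The union $\VAL=\bigcup_\Lambda\VAL(\Lambda)$ is the set $\mathrm{VALF}=\mathrm{VALS}$ of \cite{Av}.

We call a game \emph{eikonal} if $P=Q$ is the closed unit ball of $\R^n$, the payoff is smooth, and
\begin{equation}\label{eik}
f(t,x,u,v)=\Lambda(1+\|x\|)\bigl(\alpha(t,x)u+\beta(t,x)v\bigr)
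\end{equation}
with smooth $\alpha,\beta:D\to[0,1]$ such that $\alpha\beta=0$. Such a game satisfies the Isaacs condition, and
$$H(t,x,s)=\Lambda(1+\|x\|)\bigl(\beta(t,x)-\alpha(t,x)\bigr)\|s\|.$$
The values of these games form a set $\EIK(\Lambda)\subset\VAL(\Lambda)$.

A \emph{motion} from $z=(t,x)$ is an absolutely continuous function $y:[t,\T]\to\R^n$ such that
$$y(t)=x,\qquad \|\dot y\|\le\Lambda(1+\|y\|)\quad\text{a.e.}$$
The set $M_\Lambda(z)$ of motions is compact in the uniform norm. We say that $g\le c$ \emph{along} $y$ if $g(\tau,y(\tau))\le c$ for all $\tau\in[t,\T]$.

We use two classical facts.
\begin{description}
\item[(K1)] \emph{Stability} \cite{KS,Su}. Let $V\in\VAL(\Lambda)$ and $z\in D$. Then $M_\Lambda(z)$ contains a motion along which $V\le V(z)$ and a motion along which $V\ge V(z)$.

\item[(K2)] \emph{Comparison} \cite{Su}, \cite[Ch.~III]{BC}. Let $V$ be the value of an eikonal game, and let $U$, $W$ be continuous on $D$ with $W(\T,\cdot)\le\sigma\le U(\T,\cdot)$. Suppose that at each $(t,x)\in(t_0,\T)\times\R^n$
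\begin{align}
a+H(t,x,s)&\le0\qquad\forall (a,s)\in D^-U(t,x),\label{upper}\\
a+H(t,x,s)&\ge0\qquad\forall (a,s)\in D^+W(t,x).\label{lower}
\end{align}
Then $W\le V\le U$.
\end{description}
Here $D^-$ and $D^+$ are the Fr\'echet sub- and superdifferential. Because of (\ref{speed}), no growth condition on $U$ or $W$ is needed.

\section{Main Result}\label{s_main}
For a continuous function $g:D\to\R$ put
\begin{align*}
(A_\Lambda g)(t,x)&\triangleq\min_{y\in M_\Lambda(t,x)}\ \max_{\tau\in[t,\T]}g(\tau,y(\tau)),\\
(B_\Lambda g)(t,x)&\triangleq\max_{y\in M_\Lambda(t,x)}\ \min_{\tau\in[t,\T]}g(\tau,y(\tau)).
\end{align*}
These are the values of one-player problems of the kind studied in \cite{BI}. Define the \emph{depth} of a continuous function $\varphi$ by
$$d_\Lambda(\varphi)\triangleq\sup_D\max\{A_\Lambda\varphi-\varphi,\ \varphi-B_\Lambda\varphi\},\qquad d(\varphi)\triangleq\inf_{\Lambda>0}d_\Lambda(\varphi).$$
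Thus $d_\Lambda(\varphi)$ measures the largest rise, or the largest fall, of $\varphi$ that no motion can avoid. For a set $\mathcal V$ of functions put
$$\dist(\varphi,\mathcal V)\triangleq\inf_{V\in\mathcal V}\sup_D|\varphi-V|.$$
Depths and distances may be infinite. Let $C_B$ be the set of continuous functions $\varphi:D\to\R$ such that $\varphi(\T,\cdot)$ has at most linear growth.

\begin{Th}\label{th_dist}
Let $\varphi\in C_B$ and $\Lambda>0$. If $n\ge2$, then
$$\dist(\varphi,\VAL(\Lambda))=\tfrac12d_\Lambda(\varphi),\qquad \dist(\varphi,\VAL)=\tfrac12d(\varphi).$$
If $n=1$, then
\begin{gather}
\tfrac12d_\Lambda(\varphi)\le\dist(\varphi,\VAL(\Lambda))\le d_\Lambda(\varphi),\notag\\
\tfrac12d(\varphi)\le\dist(\varphi,\VAL)\le d(\varphi),\label{dim1}
\end{gather}
and neither constant in {\rm(\ref{dim1})} can be improved. In every dimension these distances are unchanged if only eikonal games are allowed.
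\end{Th}

Call a continuous function $g$ \emph{$\Lambda$-stable} if $A_\Lambda g=g=B_\Lambda g$. By Theorem~\ref{th_dist}, in every dimension the uniform closure of $\VAL(\Lambda)$ consists of the $\Lambda$-stable functions in $C_B$.

The exact formula is a special case of the following statement.

\begin{Th}\label{th_corr}
Let $n\ge2$, $\Lambda>0$, and let $\varphi_-,\varphi_+\in C_B$ satisfy $\varphi_-\le\varphi_+$. The following conditions are equivalent.
\begin{enumerate}
\item[\rm(i)] For each $\eps>0$ there is $V\in\VAL(\Lambda)$ with $\varphi_--\eps\le V\le\varphi_++\eps$.
\item[\rm(ii)] For each $\eps>0$ there is such a function $V$ in $\EIK(\Lambda)$.
\item[\rm(iii)] $A_\Lambda\varphi_-\le\varphi_+$ and $\varphi_-\le B_\Lambda\varphi_+$.
\end{enumerate}
\end{Th}

Each inequality in (iii) concerns one player. So for $n\ge2$, if the requirements of the two players can be met separately, they can be met by a single game with any accuracy.

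We turn to local approximation. Let $K\subset\R^n$ be a closed cube. Define $\dist_K$ as above, with $[t_0,\T]\times K$ in place of $D$. Define $d_\Lambda(\varphi,K)$ as $d_\Lambda(\varphi)$, except that the initial positions lie in $[t_0,\T]\times K$ and every motion is stopped when it first meets $\partial K$.

\begin{coll}\label{c_cube}
Let $\varphi$ be continuous on $[t_0,\T]\times K$. Then
$$\tfrac12d_\Lambda(\varphi,K)\le\dist_K(\varphi,\VAL(\Lambda))=\dist_K(\varphi,\EIK(\Lambda))\le d_\Lambda(\varphi,K).$$
For $n\ge2$ the first inequality is an equality.
\end{coll}

The \emph{maximum principle} for $\varphi$ is the following condition.
\begin{description}
\item[(M)] Let $t_*\in[t_0,\T)$, and let $G$ be a nonempty, bounded, relatively open subset of $[t_*,\T)\times\R^n$. Then both the maximum and the minimum of $\varphi$ over $\overline G$ are attained on $\overline G\setminus G$.
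\end{description}

\begin{Th}\label{th_cl}
Let $n\ge1$.
\begin{enumerate}
\item[\rm(a)] A continuous function $\varphi:D\to\R$ is a locally uniform limit of functions from $\VAL$ if and only if it satisfies {\rm(M)}.
\item[\rm(b)] Let a continuous $\varphi$ satisfy {\rm(M)}. Let $K$ be a cube with edge $\ell$, and let $\omega$ be the modulus of continuity of $\varphi$ on $[t_0,\T]\times K$. If $m\in\mathbb N$ and $\Lambda\ge\sqrt n\,m^n$, then
$$\dist_K(\varphi,\EIK(\Lambda))\le\omega\bigl(\ell\sqrt{n+1}/m\bigr).$$
For Lipschitz $\varphi$ this gives the error $O(\Lambda^{-1/n})$ as $\Lambda\to\infty$.
\item[\rm(c)] Let $[t_0,\T]=[0,1]$ and $K=[0,1]^n$. There is a Lipschitz function $\varphi$ satisfying {\rm(M)} such that
$$\dist_K(\varphi,\VAL(\Lambda))\ge\tfrac1{40}\Lambda^{-1/n}\qquad\forall\Lambda\ge1 .$$
\end{enumerate}
\end{Th}

\begin{coll}\label{c_second}
Let $F$ be continuous with $F(t,x,0,0)=0$. Let $\varphi\in C(D)$ be a viscosity solution of the backward parabolic equation
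$$\partial_t\varphi+F(t,x,\nabla\varphi,\nabla^2\varphi)=0$$
in $(t_0,\T)\times\R^n$. Then $\varphi$ is a locally uniform limit of values of eikonal games.
\end{coll}

This applies to the backward heat equation and to the Isaacs equations of stochastic games with terminal payoff. R.V.~Kohn and S.~Serfaty \cite{KoS} approximated second-order equations by deterministic games in discrete time. In Corollary~\ref{c_second} the games are ordinary differential games with terminal payoff, but their dynamics depend on the solution $\varphi$.

The sharpness assertions are proved in Section~\ref{s_ex}. The remaining statements are proved in Section~\ref{s_pf}, using the lemmas of Sections~\ref{s_corr} and~\ref{s_game}.

\section{Examples}\label{s_ex}
\textit{First example: a limit of values that is not a value.}

Let $n=2$, $[t_0,\T]=[0,1]$ and $\varphi=t(|x_1|-|x_2|)$. It is shown in \cite{Av} that $\varphi\notin\VAL$. Let $K=[-R,R]^2$, $x\in K$ and $q=|x_1|-|x_2|$. If $q\le0$, then $\varphi$ does not increase while we rest at $x$. If $q>0$, we move $x_1$ towards zero with speed $\Lambda$ until $|x_1|=|x_2|$, and then rest. After moving for a time $s$ we have
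$$\varphi=(t+s)(q-\Lambda s)\le tq+q^2/(4\Lambda).$$
Falls of $\varphi$ are treated symmetrically. By Corollary~\ref{c_cube},
$$\dist_K(\varphi,\VAL(\Lambda))\le R^2/(8\Lambda).$$
Thus $\varphi$ is a locally uniform limit of values.

However, $\dist(\varphi,\VAL)=\infty$. Choose $s\in(0,1]$ with $e^{\Lambda s}\le9/8$. A motion that starts at time $0$ from $(R,0)$, where $R\ge1$, travels at most $R/4$ by time $s$. So $\varphi$ rises by at least $sR/2$, and $d_\Lambda(\varphi)=\infty$ for every $\Lambda$.

\medskip
\textit{Second example: the lower bound in {\rm(\ref{dim1})} is attained.}

Let $[t_0,\T]=[0,1]$ and $\varphi=t+\|x\|$. Resting shows that $d_\Lambda(\varphi)\le1$, and the position $(0,0)$ gives equality. The function $\frac12+\|x\|$ is the value of a game with $f=0$. It lies at distance $\frac12$ from $\varphi$.

\medskip
\textit{Third example: the upper bound in {\rm(\ref{dim1})} is sharp.}

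Let $n=1$ and let $N\ge2$ be an integer. An affine change of time preserves both $d$ and the distance to $\VAL$, so we may take $[t_0,\T]=[0,3N]$. Let $\varphi(t,\cdot)$ take the values
$$-4,\quad\mu(t),\quad\nu(t),\quad0\qquad\text{at}\quad x=0,1,2,3,$$
be affine between these points, and be constant on $(-\infty,0]$ and on $[3,\infty)$. Put $b_k=-2k/N$. The pair $(\mu,\nu)$ is affine between integer moments, and
$$(\mu,\nu)(t)=\begin{cases}(b_k,b_k),&t=3k,\\ (b_k,b_k-2),&t=3k+1,\\ (b_k-1,b_k-1),&t=3k+2.\end{cases}$$
We claim that
\begin{equation}\label{ex3}
d(\varphi)=1,\qquad\dist(\varphi,\VAL)\ge1-1/N .
\end{equation}

We have $\varphi(1,2)=-2$. Also $\varphi(\cdot,1)\ge-1$ on $[1,2]$, and $\varphi(2,\cdot)\ge-1$ on $[1,\infty)$. Every motion from the position $(1,2)$ therefore reaches the level $-1$, and $d(\varphi)\ge1$.

For the converse, first allow instantaneous moves. At $x\notin(0,3)$ we rest. To avoid a rise from $x\in(0,1]$, slide to $0$. From $x\in(1,3)$, slide to $2$, wait until $\mu=\nu$, and slide to $0$. No slide increases $\varphi$, and the wait adds at most $1$. To avoid a fall from $x\in[2,3)$, slide to $3$. From $x\in(0,2)$, slide to $1$, wait until $\mu=\nu$, and slide to $3$. The loss is at most $1$. If the slides are made with speed $\Lambda$, the same points are visited with a delay of at most $4/\Lambda$. Since $\varphi$ is $2$-Lipschitz in $t$, we get $d_\Lambda(\varphi)\le1+8/\Lambda$. Hence $d(\varphi)=1$.

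Now suppose that $V\in\VAL$ and $|V-\varphi|\le\delta<1-1/N$. By (K1) there are a motion $p$ from $(1,1)$ and motions $q_k$ from $(3k+1,2)$, $0\le k<N$, such that
$$V\ge-\delta\ \text{ along }p,\qquad V\le b_k-2+\delta<-\delta\ \text{ along }q_k .$$
So $p$ never meets $q_k$. Moreover,
\begin{equation}\label{qk}
\varphi\le b_k-2+2\delta<b_{k+1}\quad\text{along }q_k .
\end{equation}
We show by induction that $p<q_k$ on $[3k+1,3N]$. For $k=0$ this follows from $p(1)<q_0(1)$. Assume it for some $k<N-1$. We have $\varphi(3k+3,\cdot)\ge b_{k+1}$ on $[1,\infty)$, and $\varphi(\cdot,1)=b_{k+1}$ on $[3k+3,3k+4]$. By (\ref{qk}), $q_k<1$ on $[3k+3,3k+4]$. Hence $p(3k+4)<1<q_{k+1}(3k+4)$, and so $p<q_{k+1}$.

Finally, $\varphi(3N,\cdot)$ is nondecreasing. Therefore
$$-2\delta\le\varphi(3N,p(3N))\le\varphi(3N,q_{N-1}(3N))<b_N=-2 .$$
This contradicts $\delta<1$ and proves (\ref{ex3}).

Regard the same $\varphi$ as a function of $(t,x_1,x_2)$ that does not depend on $x_2$. The computation of $d(\varphi)$ is unchanged. By Theorem~\ref{th_dist}, adding this idle coordinate brings the distance down to $\frac12$.

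\medskip
\textit{Fourth example: proof of Theorem~\ref{th_cl}{\rm(c)}.}

For $j\ge0$ put $m=2^j$, $h=1/m$ and $t_j=1-h$. Divide $K=[0,1]^n$ into cubic cells with edge $h$. Number them $C_1,\dots,C_{m^n}$ in serpentine order, so that consecutive cells share a face and the last cell has a face on $\partial K$. Let $S_j$ be the polygonal line through their centres, continued through the centre of that face by a ray to infinity. Put
$$w_j(x)=\min\{\dist(x,S_j),\,h/4\}.$$
For $s\in[0,h/4]$ set
\begin{align*}
\varphi(t_j+s,x)&=t_j/2+\min\{w_j(x),s\},\\
\varphi(t_j+h/4+s,x)&=t_j/2+\max\{w_j(x),s\},
\end{align*}
and let $\varphi(1,x)=1/2$. Since $t_{j+1}=t_j+h/2$, this defines a function on $D$ that is $1$-Lipschitz in $t$ and in $x$.

The function $\varphi$ is nondecreasing in $t$, which gives (M) for maxima. For fixed $t\in[t_j,t_{j+1}]$ it does not increase when we go from $x$ straight to a nearest point of $S_j$ and then along $S_j$ to infinity. This path leaves every bounded set, which gives (M) for minima.

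Let $z$ be the position with time $t_j+h/4$ at the centre of $C_1$. Then $\varphi(z)=t_j/2$. Suppose that $\varphi<\varphi(z)+h/4$ along some stopped motion from $z$. This motion must reach $\partial K$ in time less than $h/4$, and it must stay in the tube $\{\dist(\cdot,S_j)<h/4\}$. The tube meets the boundaries of the cells only within distance $h/4$ of the $m^n$ face centres lying on $S_j$. To get from $C_1$ to $\partial K$, the motion has to visit all these $m^n$ windows. Their mutual distances, and their distances from the starting point, are at least $h/\sqrt2-h/2>h/5$. The speed in $K$ is at most $\Lambda(1+\sqrt n)$. Consequently,
$$m^n<\tfrac54(1+\sqrt n)\Lambda\le(5/2)^n\Lambda .$$

Given $\Lambda\ge1$, take the least $m=2^j$ with $m\ge\frac52\Lambda^{1/n}$. Then no such motion exists, and $m\le5\Lambda^{1/n}$. Thus $d_\Lambda(\varphi,K)\ge h/4\ge\Lambda^{-1/n}/20$. It remains to apply Corollary~\ref{c_cube}.

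\section{Correction of a Function to a Stable One}\label{s_corr}
From now on we write $A=A_\Lambda$ and $B=B_\Lambda$. Both operators preserve order and commute with the addition of constants. Also $Bg=-A(-g)$, and $Bg\le g\le Ag$ with equalities at $t=\T$.

\begin{Lm}\label{lm_basic}
If $g$ is continuous, then $Ag$ and $Bg$ are continuous, $AAg=Ag$ and $BBg=Bg$.
\end{Lm}
\begin{proof}
Motions from $(t,x)$ are the solutions of $\dot y=\Lambda(1+\|y\|)w(\tau)$, $y(t)=x$, where $w$ is a measurable map from $[t_0,\T]$ to the unit ball. Let $(t,x)$ range over a bounded set. By Gronwall's inequality these solutions are bounded and Lipschitz in $(\tau,t,x)$, uniformly in $w$. So the functions $(t,x)\mapsto\max_{\tau\in[t,\T]}g(\tau,y(\tau))$, indexed by $w$, are equicontinuous on that set. Their infimum $Ag$ is therefore continuous.

Let $y$ be optimal for $Ag(z)$. Each tail of $y$ is a motion, so $Ag\le Ag(z)$ along $y$. Hence $AAg\le Ag$, and the opposite inequality is trivial. The assertions for $B$ follow by a change of sign.
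\end{proof}

In the language of mathematical morphology \cite{Se}, $A$ is a closing and $B$ is an opening. We show that $B$ does not destroy the property gained by applying $A$.

\begin{Lm}\label{lm_BA}
For every continuous $g$, the function $\psi=BAg$ is $\Lambda$-stable, and $Bg\le\psi\le Ag$.
\end{Lm}
\begin{proof}
Put $g_1=Ag$, so that $\psi=Bg_1$. The inequalities follow from $g\le g_1$ and $Bg_1\le g_1$. By Lemma~\ref{lm_basic}, $B\psi=\psi$. Fix $z=(t,x)$ and put $c=\psi(z)$. We need a motion from $z$ along which $\psi\le c$.

Observe that if $g_1(\cdot,x)>c$ on $[t,\tau]$, then $\psi(\tau,x)\le c$. Otherwise we could rest at $x$ until $\tau$ and then follow a motion optimal for $Bg_1(\tau,x)$. This would give $Bg_1(z)>c$.

If $g_1(\cdot,x)>c$ on all of $[t,\T]$, then resting is the required motion. If not, let $\tau_*\ge t$ be the first moment with $g_1(\tau_*,x)\le c$. Rest until $\tau_*$; by the observation, $\psi(\cdot,x)\le c$ on $[t,\tau_*)$. Since $Ag_1=g_1$, we can continue from $(\tau_*,x)$ by a motion along which $g_1\le c$. Along it $\psi\le g_1\le c$.
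\end{proof}

The next lemma is the only place where the assumption $n\ge2$ is used. It allows the two players to be given disjoint systems of routes.

\begin{Lm}\label{lm_routes}
Let $n\ge2$. Let $\varphi_-\le\varphi_+$ be continuous, with $A\varphi_-\le\varphi_+$ and $\varphi_-\le B\varphi_+$. Then for each $\eps>0$ there is a continuous $g$ such that
$$\varphi_--2\eps\le Bg\le Ag\le\varphi_++\eps .$$
\end{Lm}
\begin{proof}
\emph{Step 1: a cover of $D$.} For $z=(t,x)\in D$ choose a relatively open neighbourhood $O_z$ on which both $\varphi_-$ and $\varphi_+$ oscillate by less than $\eps$. Take it to be the product of an interval and a ball centred at $x$ of radius at most $1$.

If $t=\T$, put $N_z=O_z$. If $t<\T$, choose $t'\in(t,\T)$ and $0<\rho\le\Lambda(t'-t)/4$ such that the disc
$$\Delta_z=\{(t',\xi):\|\xi-x\|\le\rho\}$$
lies in $O_z$, and put
$$N_z=\{(\tau,\xi)\in O_z:\ \tau<(t+t')/2,\ \|\xi-x\|<\rho\}.$$
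From any point of $N_z$, any point of $\Delta_z$ can be reached along a segment in $O_z$ with speed at most $\Lambda$.

Cover each compact layer $[t_0,\T]\times\{k\le\|x\|\le k+1\}$ by finitely many sets $N_z$ with $z$ in the layer. We obtain positions $z_i=(t_i,x_i)$, $i\ge1$, such that the sets $N_{z_i}$ cover $D$ and $\|x_i\|\to\infty$. Let $I=\{i:t_i<\T\}$. For $i\in I$ let $z_i'=(t_i',x_i)$ be the centre of $\Delta_{z_i}$.

\emph{Step 2: disjoint routes.} By hypothesis, for $i\in I$ there are motions $y_i^-$ and $y_i$ from $z_i'$ such that
\begin{equation}\label{r_minus}
\varphi_-\le\varphi_+(z_i')\quad\text{along }y_i^-,
\end{equation}
and $\varphi_+\ge\varphi_-(z_i')$ along $y_i$. Consider
$$y_i^+=(1-\kappa)y_i+e,\qquad 0<\kappa<1,\quad e\in\R^n,\quad\|e\|\le\kappa .$$
This is again a motion, because
$$\|\dot y_i^+\|\le\Lambda(1-\kappa)(1+\|y_i\|)\le\Lambda(1-\kappa+\|y_i^+\|+\|e\|)\le\Lambda(1+\|y_i^+\|).$$
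Fix $\kappa=\kappa_i$ so small that, for all $\|e\|\le\kappa$, the motion $y_i^+$ starts in $\Delta_{z_i}$ and
\begin{equation}\label{r_plus}
\varphi_+\ge\varphi_-(z_i')-\eps\quad\text{along }y_i^+ .
\end{equation}
The graphs of $y_i^+$ and $y_j^-$ meet only if $e$ lies on the Lipschitz curve $\tau\mapsto y_j^-(\tau)-(1-\kappa)y_i(\tau)$. Since $n\ge2$, the union of these curves over $j\in I$ has measure zero. Choose $e=e_i$ outside this union.

Let $Y^\pm$ be the union of the graphs of $y_i^\pm$, $i\in I$. Then $Y^-\cap Y^+=\varnothing$. Every motion from $(t,x)$ satisfies
$$1+\|y(\tau)\|\ge \exp(-\Lambda(\T-t_0))\,(1+\|x\|).$$
So a bounded set meets only finitely many of the graphs, and $Y^-$ and $Y^+$ are closed.

\emph{Step 3: the function.} Take a continuous $\lambda:D\to[0,1]$ equal to $0$ on $Y^-$ and to $1$ on $Y^+$. Put
$$g=(1-\lambda)\varphi_-+\lambda\varphi_+ .$$
Let $\zeta\in D$, and choose $i$ with $\zeta\in N_{z_i}$. Then
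\begin{equation}\label{osc}
\varphi_-(\zeta)-\eps\le g\le\varphi_+(\zeta)+\eps\quad\text{on }O_{z_i}.
\end{equation}
If $i\notin I$, the resting motion from $\zeta$ stays in $O_{z_i}$. Both required estimates at $\zeta$ then follow from (\ref{osc}).

Let $i\in I$. Go from $\zeta$ to $z_i'$ along a segment and then follow $y_i^-$. On the segment we have (\ref{osc}). Afterwards (\ref{r_minus}) gives
$$g=\varphi_-\le\varphi_+(z_i')\le\varphi_+(\zeta)+\eps .$$
Hence $Ag(\zeta)\le\varphi_+(\zeta)+\eps$. Similarly, go from $\zeta$ along a segment to the initial position of $y_i^+$ and then follow $y_i^+$, on which $g=\varphi_+$. By (\ref{osc}) and (\ref{r_plus}), $Bg(\zeta)\ge\varphi_-(\zeta)-2\eps$.
\end{proof}

\section{Construction of a Game for a Stable Function}\label{s_game}
We cut $D$ into thin bands between level sets and give the bands to the two players alternately. Each player can then keep the position from crossing his bands in the direction unfavourable to him.

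\begin{Lm}\label{lm_game}
Let $n\ge1$, and let $\psi\in C_B$ be $\Lambda$-stable. For each $\eta>0$ there is $V\in\EIK(\Lambda)$ with $|V-\psi|\le8\eta$ on $D$.
\end{Lm}
\begin{proof}
Using a partition of unity, choose a smooth $\tilde\psi$ with $|\tilde\psi-\psi|<\eta$ on $D$. Let $\chi:\R\to[0,1]$ be smooth and $8\eta$-periodic, equal to $1$ on $[0,3\eta]$ and to $0$ on $[7\eta/2,15\eta/2]$. Put
$$\alpha=\chi(\tilde\psi),\qquad\beta=\chi(\tilde\psi-4\eta),\qquad\sigma=\tilde\psi(\T,\cdot).$$
Then $\alpha\beta=0$, and $\sigma$ has at most linear growth. Let $V$ be the value of the game (\ref{eik}) with these data.

Define a continuous nondecreasing staircase $\Theta:\R\to\R$ as follows. It grows linearly from $2\eta$ to $10\eta$ on $[\eta,2\eta]$, equals $10\eta$ on $[2\eta,9\eta]$, and satisfies $\Theta(r+8\eta)=\Theta(r)+8\eta$. Then $r+\eta\le\Theta(r)\le r+8\eta$. The functions
$$U=\Theta(\psi),\qquad W=\Theta(\psi-4\eta)-5\eta$$
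therefore satisfy
$$\psi-8\eta\le W\le\psi-\eta<\tilde\psi<\psi+\eta\le U\le\psi+8\eta .$$
By (K2), it suffices to check (\ref{upper}) and (\ref{lower}) at each $z=(t,x)$ with $t_0<t<\T$.

Let $(a,s)\in D^-U(z)$. If $\psi(z)\notin[\eta,2\eta]+8\eta\mathbb Z$, then $U$ is constant near $z$. In this case $(a,s)=0$ and (\ref{upper}) holds. Otherwise $\alpha(z)=1$ and $\beta(z)=0$, so
$$H(t,x,s)=-\Lambda(1+\|x\|)\|s\|.$$
Since $A\psi=\psi$, there is a motion $y$ from $z$ along which $\psi\le\psi(z)$, and hence $U\le U(z)$. As $\tau\downarrow0$,
\begin{align*}
0\ge U(t+\tau,y(t+\tau))-U(z)&\ge a\tau+\langle s,y(t+\tau)-x\rangle+o(\tau)\\
&\ge\tau\bigl(a-\Lambda(1+\|x\|)\|s\|\bigr)+o(\tau).
\end{align*}
This proves (\ref{upper}).

Let $(a,s)\in D^+W(z)$. If $\psi(z)\notin[5\eta,6\eta]+8\eta\mathbb Z$, then $W$ is constant near $z$ and $(a,s)=0$. Otherwise $\beta(z)=1$ and $\alpha(z)=0$. Since $B\psi=\psi$, there is a motion from $z$ along which $W\ge W(z)$. The same computation, with the inequalities reversed, gives $a+\Lambda(1+\|x\|)\|s\|\ge0$. This is (\ref{lower}).
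\end{proof}

\section{Construction of Games whose Values Approximate a Given Function}\label{s_pf}
We now prove the results of Section~\ref{s_main}. By (K1), every $V\in\VAL(\Lambda)$ is $\Lambda$-stable. So Lemma~\ref{lm_game} shows that $\EIK(\Lambda)$ is uniformly dense in $\VAL(\Lambda)$ for every $n$. In particular, distances to these two sets coincide.

\begin{proof}[Proof of Theorem \ref{th_corr}]
\textit{Necessity.} Clearly (ii) implies (i). Let $V$ be as in (i). Then
$$A\varphi_-\le AV+\eps=V+\eps\le\varphi_++2\eps,\qquad B\varphi_+\ge BV-\eps=V-\eps\ge\varphi_--2\eps .$$
Letting $\eps\to0$ gives (iii). This argument is valid for $n=1$ as well.

\textit{Sufficiency.} Assume (iii), and take $g$ from Lemma~\ref{lm_routes}. By Lemma~\ref{lm_BA}, the function $\psi=BAg$ is $\Lambda$-stable and
$$\varphi_--2\eps\le\psi\le\varphi_++\eps .$$
In particular $\psi\in C_B$. Lemma~\ref{lm_game} gives $V\in\EIK(\Lambda)$ with $|V-\psi|\le\eps$. Since $\eps$ is arbitrary, (ii) follows.
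\end{proof}

\begin{proof}[Proof of Theorem \ref{th_dist}]
For $\delta\in[0,\infty)$ put $\varphi_\pm=\varphi\pm\delta$. Condition (i) of Theorem~\ref{th_corr} then means $\dist(\varphi,\VAL(\Lambda))\le\delta$, and condition (iii) means $d_\Lambda(\varphi)\le2\delta$. This gives the equality for $n\ge2$ and the lower bound for $n=1$.

For the upper bound put $\psi=BA\varphi$. By Lemma~\ref{lm_BA}, this function is $\Lambda$-stable and $B\varphi\le\psi\le A\varphi$. Hence $|\psi-\varphi|\le d_\Lambda(\varphi)$ and $\psi(\T,\cdot)=\varphi(\T,\cdot)$. Lemma~\ref{lm_game} yields $\dist(\varphi,\VAL(\Lambda))\le d_\Lambda(\varphi)$.

The assertions for $\VAL$ follow by taking the infimum over $\Lambda$. The constants in (\ref{dim1}) are sharp by the second and third examples.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_cube}]
Let $V\in\VAL(\Lambda)$, and let $|V-\varphi|\le\delta$ on $[t_0,\T]\times K$. Stop the two motions given by (K1) at $\partial K$. Along the first one $\varphi\le\varphi(z)+2\delta$, and along the second one $\varphi\ge\varphi(z)-2\delta$. So $d_\Lambda(\varphi,K)\le2\delta$, which is the lower bound.

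Let $\pi$ be the nearest-point projection onto $K$. Put
$$\hat\varphi(t,x)=\varphi\bigl(\max\{t_0,\,t-\|x-\pi(x)\|/\Lambda\},\ \pi(x)\bigr).$$
This is a bounded continuous extension of $\varphi$ to $D$. If $x$ is not interior to $K$, it lies on a ray that starts at $\pi(x)$ and is an outward normal to $K$. The function $\hat\varphi$ is constant along the motion that follows this ray outwards with speed $\Lambda$. In particular, each stopped motion can be continued without changing $\hat\varphi$. Thus $d_\Lambda(\hat\varphi)\le d_\Lambda(\varphi,K)$. Theorem~\ref{th_dist} applied to $\hat\varphi$ gives the upper bound $d_\Lambda(\varphi,K)$ for $n=1$, and $\frac12d_\Lambda(\varphi,K)$ for $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_cl}]
Part (c) was proved in the fourth example.

(b) Put $h=\ell/m$, and divide $K$ into $m^n$ closed cubic cells with edge $h$. By Corollary~\ref{c_cube}, it suffices to show that
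$$d_\Lambda(\varphi,K)\le\omega(h\sqrt{n+1}).$$
Condition (M) is invariant under a change of sign, so we consider only rises. Fix $z=(t,x)$ with $x\in\operatorname{int}K$, and fix $c>\varphi(z)$. We build a stopped motion from $z$ along which $\varphi\le c+\omega(h\sqrt{n+1})$.

Put $\tau_j=t+jh$ and $z_0=z$. Suppose that the motion has been built up to a position $z_j=(\tau_j,x_j)$ with $x_j\in\operatorname{int}K$ and $\varphi(z_j)<c$. If $\tau_{j+1}>\T$, we finish by resting. Otherwise let $G$ be the connected component of $z_j$ in the set
$$\{\varphi<c\}\cap\bigl([\tau_j,\tau_{j+1})\times\operatorname{int}K\bigr).$$
It is bounded and relatively open in $[\tau_j,\T)\times\R^n$. By (M) there is a position $\zeta=(\tau,x_{j+1})\in\overline G\setminus G$ with $\varphi(\zeta)\le\varphi(z_j)<c$. Components are relatively closed, so either $x_{j+1}\in\partial K$ or $\tau=\tau_{j+1}$.

The projection of $\overline G$ to $K$ is connected and contains $x_j$ and $x_{j+1}$. These two points are therefore joined by a chain of distinct cells meeting the projection, in which consecutive cells intersect. Taking one segment in each cell, we get a polygonal line from $x_j$ to $x_{j+1}$ of length at most $m^nh\sqrt n\le\Lambda h$. We traverse it with constant speed during $[\tau_j,\tau_{j+1}]$. Each position visited is within $h\sqrt{n+1}$ of $\overline G$, where $\varphi\le c$. So the required estimate holds on this interval.

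If the line meets $\partial K$, the construction is finished. If not, then $z_{j+1}=(\tau_{j+1},x_{j+1})$ equals $\zeta$, and we repeat the step. The process ends after finitely many steps. Letting $c\downarrow\varphi(z)$ proves (b).

(a) Let $G$ be as in (M). The graph of any motion that starts in $G$ meets $\overline G\setminus G$. By (K1), every value therefore satisfies (M). The sets $\overline G$ and $\overline G\setminus G$ are compact, so (M) passes to locally uniform limits.

Conversely, let $\varphi$ satisfy (M). By (b), for each $k\in\mathbb N$ there is an eikonal game whose value differs from $\varphi$ by at most $1/k$ on $[t_0,\T]\times[-k,k]^n$. These values converge to $\varphi$ locally uniformly.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_second}]
By Theorem~\ref{th_cl}, it suffices to verify (M). Suppose that the minimum of $\varphi$ over $\overline G$ is smaller than its minimum over $\overline G\setminus G$. By continuity, $\varphi(z)<\min_{\overline G\setminus G}\varphi$ at some $z=(t,x)\in G$ with $t>t_*$. Put
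$$\gamma(t)=\eps\Bigl(t-\frac1{t-t_*}\Bigr).$$
The function $\varphi-\gamma$ tends to $+\infty$ on $\overline G$ as $t\downarrow t_*$. For small $\eps>0$ its minimum over $\overline G\cap\{t>t_*\}$ is therefore attained at a point of $G$, and this point is an interior local minimum. At this point the definition of a viscosity solution gives
$$\gamma'(t)+F(t,x,0,0)\le0 .$$
This is impossible, since $\gamma'>0$ and $F(t,x,0,0)=0$. Maxima are treated in the same way, with the test function $-\gamma$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KS} {\it Krasovskii N.N., Subbotin A.I.} Game-Theoretical Control Problems. New York: Springer, 1988.
\bibitem{Av} {\it Averboukh Yu.} On a structure of the set of differential games values // arXiv:0811.1747, 2008.
\bibitem{Av2} {\it Averboukh Yu.V.} Differential games with a given value function // Proc. Steklov Inst. Math. 2009. V.~265, Suppl.~1. Pp.~S40--S55.
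\bibitem{ES} {\it Evans L.C., Souganidis P.E.} Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations // Indiana Univ. Math. J. 1984. V.~33. Pp.~773--797.
\bibitem{Ub} {\it Ubhaya V.A.} Isotone optimization. I // J. Approx. Theory. 1974. V.~12. Pp.~146--159.
\bibitem{BLW} {\it Bauer U., Lange C., Wardetzky M.} Optimal topological simplification of discrete functions on surfaces // Discrete Comput. Geom. 2012. V.~47. Pp.~347--377.
\bibitem{IS} {\it Imbert C., Serfaty S.} Repeated games for eikonal equations, integral curvature flows and non-linear parabolic integro-differential equations // arXiv:0911.0240, 2009.
\bibitem{Je} {\it Jesus D.} Splitting of viscosity solutions // arXiv:2611.04882, 2026.
\bibitem{Su} {\it Subbotin A.I.} Generalized Solutions of First-Order PDEs. The Dynamical Optimization Perspective. Boston: Birkh\"auser, 1995.
\bibitem{BC} {\it Bardi M., Capuzzo-Dolcetta I.} Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations. Boston: Birkh\"auser, 1997.
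\bibitem{BI} {\it Barron E.N., Ishii H.} The Bellman equation for minimizing the maximum cost // Nonlinear Anal. 1989. V.~13. Pp.~1067--1090.
\bibitem{KoS} {\it Kohn R.V., Serfaty S.} A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations // Comm. Pure Appl. Math. 2010. V.~63. Pp.~1298--1350.
\bibitem{Se} {\it Serra J.} (ed.) Image Analysis and Mathematical Morphology. V.~2: Theoretical Advances. London: Academic Press, 1988.
\end{thebibliography}
\end{document}
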